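\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NS}{Z_{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\SP}{\mathrm{SP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{A linear bound on the number of scalarizations for any number of criteria under bounded trade-offs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The nondominated set $\NS$ of a discrete problem with two or three criteria can be generated with a number of scalarizations that is linear in $|\NS|$. For $m\ge4$ criteria, the best known methods with subproblems of fixed size need $\Theta(|\NS|^{\lfloor m/2\rfloor})$ of them in the worst case. We show that this superlinear growth is due solely to the search for points with extreme trade-offs. For every fixed $m$, we give an algorithm that finds all nondominated points whose trade-offs are at most $M$, in the sense of Geoffrion, and solves $O(M^{m-2\sqrt m+3})$ subproblems per returned point. Nothing is assumed about the problem except that its outcome set is finite. Conversely, every method based on convex scalarizations needs $\Omega(M^{m-2\sqrt m})$ subproblems per point. For four criteria the optimal number per point is $M$, up to logarithmic factors. If each objective takes at most $\Delta$ values, the standard box method generates the entire nondominated set with $O(\Delta^{(\sqrt m-1)^2}|\NS|)$ subproblems. This is optimal whenever $m$ is a square.
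\end{abstract}

\section{Introduction}

Discrete multicriteria problems are commonly solved through a sequence of single-objective \emph{subproblems}. Each of them is typically an integer program, so their number is the main measure of effort. \citet{LTZ} asked whether this number can be kept linear in the number of nondominated points when there are more than two criteria. \citet{DK} answered the question for three criteria by means of the \emph{individual subsets} of the boxes that make up the search region, and asked whether this concept carries over to more criteria. It has since become clear that their result does not carry over literally: the search region may consist of $\Theta(|\NS|^{\lfloor m/2\rfloor})$ non-redundant boxes \citep{KRSV,KLV}.

In this paper we recover a linear bound for every number of criteria. A decision maker is rarely interested in an outcome that, compared with another one, pays a million units in one criterion to gain at most one unit in the others. We prove that, for any bound $M$ on such trade-offs, all points that respect the bound can be found with a number of subproblems per returned point that depends only on $m$ and $M$. We also determine this dependence: it is $M^{m-2\sqrt m+O(1)}$.

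\subsection{Terminology and Definitions}

We consider the problem $\min\{f(x):x\in X\}$ with $f:X\to\R^m$ and a finite, non-empty outcome set $Z:=f(X)$. The number $m\ge4$ is fixed, and all constants hidden in $O$, $\Omega$ and $\Theta$ depend only on $m$. Let $[m]:=\{1,\dots,m\}$. We write $z<z'$ and $z\leqq z'$ if the respective inequality holds in every component. The nondominated set $\NS$ consists of the $\leqq$-minimal points of $Z$. For $v\in\R^m$ we put $\max v:=\max_i v_i$ and $\|v\|:=\max_i|v_i|$. The all-ones vector is $\one$, the unit vectors are $\ee^i$, and logarithms are to base two.

A vector $u\in(\R\cup\{\infty\})^m$ defines the \emph{box} $B(u):=\{z\in\R^m:z<u\}$ and the subproblem
\[
\SP(u):\qquad \min\Big\{\sum_{i=1}^m z_i\;:\;z\in Z,\ z<u\Big\}.
\]
This subproblem is either infeasible or yields a nondominated point in $B(u)$. Any scalarization with this behavior may be used instead.

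Let $P\subset\R^m$ be finite. We call $u$ \emph{$P$-free} if $B(u)\cap P=\emptyset$. The $\leqq$-maximal $P$-free vectors are the \emph{local upper bounds} of $P$, and they form the set $U(P)$. By raising one component after the other, every $P$-free vector $w$ can be extended to some $u\in U(P)$ with $w\leqq u$. By maximality, for $u\in U(P)$ and $u_k<\infty$ there is a point $p\in P$ with $p_k=u_k$ and $p_i<u_i$ for all $i\ne k$.

The \emph{standard box method} maintains a set $P\subseteq\NS$. It repeatedly solves $\SP(u)$ for some $u\in U(P)$ that has not been treated yet, and adds the resulting point, if any, to $P$. Whatever the order of selection, it ends with $P=\NS$ after exactly $|\NS|+|U(\NS)|$ subproblems \citep[Section~2.5]{KLV}.

\begin{definition}[Bounded trade-offs]\label{def:tradeoff}
Let $M\ge1$. A point $y\in Z$ has \emph{trade-offs at most $M$} if
\begin{equation}\label{eq:geoffrion}
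\max(y-z)\le M\max(z-y)
\end{equation}
for all $z\in Z$. The set of these points is denoted by $\NS(M)$.
\end{definition}

This is proper efficiency in the sense of \citet{Geo} with a prescribed constant: whenever $z$ improves on $y$ in some criterion, it is worse in another one by at least $1/M$ times the improvement. Inequality~\eqref{eq:geoffrion} forces $\max(z-y)\ge0$ and is therefore equivalent to
\begin{equation}\label{eq:margin}
\max(z-y)\ge\|z-y\|/M .
\end{equation}
The sets $\NS(M)$ are subsets of $\NS$. They grow with $M$, and they equal $\NS$ for all sufficiently large $M$.

\subsection{Literature Review}

Linear bounds for two criteria go back at least to \citet{CLE}. For general $m$, \citet{LTZ} obtain $O(|\NS|^{m-1})$ subproblems. \citet{DK} need at most $3|\NS|-2$ subproblems for $m=3$. \citet{KLV} prove the bound $O(|\NS|^{\lfloor m/2\rfloor})$, using results of \citet{BSTY} and \citet{KRSV} on maximal empty orthants. The latter paper also shows that the count of orthants is tight. Later work improves the update of the search region and the choice of the subproblems \citep{DKLV,JL,TV} but not this exponent, which also underlies the recent analysis of \citet{GMT}. \citet{Ehl} gives upper and lower bounds for feasibility queries in terms of the number of maximal infeasible vectors. \citet{SC} need only $|\NS|+1$ subproblems, but add a disjunction for every known point, so that their subproblems grow with the output.

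It is classical that augmented scalarizations produce points with bounded trade-offs, see \citet{StC} and \citet{Mie}. We are not aware of an earlier result in which a trade-off bound reduces the order of the number of subproblems.

Our proofs borrow several ideas. The disjoint sets in Lemma~\ref{lem:disjoint} are a variant of the box decomposition of \citet{KRSV}, which \citet{LKF} use to compute hypervolumes. Averaging over a random order of the coordinates is the idea behind the satisfiability coding lemma of \citet{PPZ}. Rounding at a local scale and charging the scales to the points is familiar from approximate Voronoi diagrams \citep{HP,AM}. The lower bound replaces the planar staircases in the construction of \citet{KRSV} by blocks of about $\sqrt m$ criteria, and uses a convexity argument similar to the hiding sets of \citet{KW}.

\subsection{Goals and Outline}

Our bounds involve the two exponents
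\[
\gamma_m:=\max_{b\in[m]}\Big(m+1-b-\frac mb\Big),\qquad
\beta_m:=\min\Big\{m-3,\ \frac{m^2}{(1+\sqrt m)^2}\Big\}.
\]
They satisfy
\begin{equation}\label{eq:exponents}
m-2\sqrt m<\lfloor\gamma_m\rfloor\le\gamma_m\le(\sqrt m-1)^2,\qquad \beta_m<m-2\sqrt m+3 .
\end{equation}
For the first inequality take $s=\lceil2\sqrt m\rceil$ and $b=\lfloor s/2\rfloor$. Then $b(s-b)=\lfloor s^2/4\rfloor\ge m$, so $\gamma_m\ge m+1-s$. The upper estimates follow from $b+m/b\ge2\sqrt m$ and from $m/(1+\sqrt m)=\sqrt m-1+1/(1+\sqrt m)$.

Our main result, Theorem~\ref{thm:main}, is that a set $P$ with $\NS(M)\subseteq P\subseteq\NS$ can be generated with
\[
O\big(M^{\beta_m}(\log M)^{m^2+1}\,|P|\big)
\]
subproblems. The bound does not depend on the range or the precision of the objective values. The algorithm is the standard box method with a particular selection and stopping rule, so it never solves more subproblems than that method.

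In Section~\ref{sec:individual} we transfer individual subsets to any number of criteria and use their sizes to count boxes. As a first application, the entire nondominated set is obtained with about $\Delta^{\gamma_m}$ subproblems per point if each objective takes at most $\Delta$ values. Section~\ref{sec:selection} contains the algorithm and the proof of the main result. In Section~\ref{sec:augmented} we show that the output can be confined to $\NS(3mM)$, so that the effort becomes independent of $|\NS|$. In Section~\ref{sec:lower} we prove that, in both settings, no method based on convex scalarizations achieves an exponent below $\lfloor\gamma_m\rfloor$. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccccc}
number of criteria $m$ & 4&5&6&7&8&9&12&16\\ \hline
lower bound, both settings (Theorem~\ref{thm:lower}) &1&1&2&2&3&4&6&9\\
upper bound, $\Delta$ values (Theorem~\ref{thm:values}) &1&1&2&2.67&3.34&4&6&9\\
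upper bound, trade-offs $M$ (Theorem~\ref{thm:main}) &1&2&3&3.69&4.37&5.07&7.23&10.24
\end{tabular}
\caption{Exponents of $\Delta$ and $M$ in the number of subproblems per point. Logarithmic factors are ignored and fractions are rounded up.}\label{tab}
\end{table}

\section{Individual subsets for multicriteria problems}\label{sec:individual}

In this section all points are integral. For later use we also admit boxes that are maximal only in some of their components. No general position is assumed.

\begin{definition}[Corners]
Let $Q\subset\ZZ^m$ be finite and $F\subseteq[m]$. A $Q$-free vector $w\in\ZZ^m$ is an \emph{$F$-corner} of $Q$ if for every $k\in F$ there is a \emph{defining point} $q^k\in Q$ with
\[
q^k_k=w_k\qquad\text{and}\qquad q^k_i<w_i\quad\text{for all }i\ne k .
\]
For each corner we fix an arbitrary choice of defining points. The numbers $d_{ik}:=w_i-q^k_i\ge1$, for $k\in F$ and $i\in[m]\setminus\{k\}$, are the \emph{gaps} of $w$. The \emph{type} of $w$ is the array $D=(D_{ik})$, where $D_{ik}$ is the largest power of two not exceeding $d_{ik}$.
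\end{definition}

The individual subset of \citet{DK} is the part of a box that lies in no other box. For counting we only need pairwise disjoint subsets, and we want them to be large. There is one such family for every order of the criteria.

\begin{definition}[Ordered individual subsets]
Let $\prec$ be a total order on $F$. For an $F$-corner $w$, let $V_\prec(w)$ be the set of all $x\in\ZZ^m$ with $x\leqq w$ such that
\[
x_i=w_i\ \text{ for } i\notin F,\qquad x_i>q^k_i\ \text{ for all } i,k\in F\text{ with }k\prec i .
\]
\end{definition}

\begin{lemma}\label{lem:disjoint}
For a fixed order $\prec$, the sets $V_\prec(w)$ of different $F$-corners of $Q$ are disjoint.
\end{lemma}
\begin{proof}
Suppose that $x\in V_\prec(w)\cap V_\prec(w')$ and $w\neq w'$. Then $w$ and $w'$ agree outside $F$. Let $k$ be the first index of $F$ in which they differ, say $w_k<w'_k$, and let $q$ be the $k$-th defining point of $w$. Then $q_k=w_k<w'_k$. If $i\notin F$ or $i\prec k$, then $q_i<w_i=w'_i$. If $k\prec i$, then $q_i<x_i\le w'_i$. Hence $q<w'$, although $w'$ is $Q$-free.
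\end{proof}

For a type $D$ and $i\in F$ put $D_i^\prec:=\min\{D_{ik}:k\prec i\}$, where $\min\emptyset=\infty$. Comparing cardinalities gives two estimates. The first applies when a defining point is known, and the second when the approximate location of the corner is known.

\begin{lemma}\label{lem:count}
Fix $Q$, $F$, a type $D$ and an order $\prec$ on $F$.
\begin{enumerate}
\item[(a)] Let $j$ be the first element of $F\ne\emptyset$, and let $q\in Q$. The number of $F$-corners of type $D$ with $q^j=q$ is at most
\[
2^m\prod_{i\in[m]\setminus\{j\}}D_{ij}\Big/\prod_{i\in F\setminus\{j\}}D_i^\prec .
\]
\item[(b)] Let $q\in\ZZ^m$, and let $L_1,\dots,L_m$ be positive integers with $L_i=1$ for $i\notin F$. The number of $F$-corners of type $D$ with $|w_i-q_i|\le3L_i$ for all $i$ is at most
\[
7^m\prod_{i\in F}\frac{L_i}{\min\{L_i,D_i^\prec\}} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For such a corner $w$, consider the integral vectors $x$ with $w_i-D_i^\prec<x_i\le w_i$ for $i\in F\setminus\{j\}$ and $x_i=w_i$ otherwise. There are $\prod_{i\in F\setminus\{j\}}D_i^\prec$ of them, and they belong to $V_\prec(w)$. They satisfy $x_j=q_j$ and $q_i<x_i<q_i+2D_{ij}$ for $i\ne j$. At most $2^m\prod_{i\ne j}D_{ij}$ integral vectors satisfy these conditions, and Lemma~\ref{lem:disjoint} gives the claim.

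(b) Consider instead the integral vectors with $w_i-\min\{L_i,D_i^\prec\}<x_i\le w_i$ for $i\in F$ and $x_i=w_i$ otherwise. They belong to $V_\prec(w)$ and satisfy $q_i-4L_i<x_i\le q_i+3L_i$ for all $i$. We conclude as before.
\end{proof}

A single order may give a poor estimate. We therefore average the logarithms of the estimates over all orders.

\begin{lemma}[Random orders]\label{lem:random}
Let $i\in F$ and $\ell\ge0$, let $a_k\in[0,\ell]$ for $k\in F\setminus\{i\}$, and put $a_i:=\ell$. Define
\[
b(t):=1+|\{k\in F\setminus\{i\}:a_k\le t\}| .
\]
Let $\prec$ be a uniformly random order on $F$, let $j$ be its first element, and put $a^\prec:=\min(\{\ell\}\cup\{a_k:k\prec i\})$. Then
\[
\mathbb E[\ell-a^\prec]=\int_0^\ell\Big(1-\frac1{b(t)}\Big)dt,\qquad
\mathbb E[a_j-a^\prec]=\int_0^\ell\Big(1-\frac{b(t)}{|F|}\Big)\Big(1-\frac1{b(t)}\Big)dt .
\]
\end{lemma}
\begin{proof}
Fix $t\in[0,\ell)$ and let $A:=\{i\}\cup\{k:a_k\le t\}$, so that $|A|=b(t)$. We have $a^\prec\le t$ if and only if $i$ is not the first element of $A$. This has probability $1-1/b(t)$. We have $a^\prec\le t<a_j$ if and only if, in addition, $j\notin A$. The event $j\notin A$ has probability $1-b(t)/|F|$ and is independent of the order within $A$. Since $0\le a^\prec\le a_j\le\ell$, integration over $t$ yields both formulas.
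\end{proof}

\subsection{A linear bound for objectives with few values}

\begin{theorem}\label{thm:values}
Suppose that each objective takes at most $\Delta\ge2$ different values on $\NS$. Then $|U(\NS)|$, and hence the number of subproblems of the standard box method, is
\begin{itemize}
\item $O(\Delta^{\gamma_m}|\NS|)$ if $m$ is not a product of two consecutive integers,
\item $O(\Delta^{\gamma_m}(\log\Delta)^m|\NS|)$ if it is such a product, and
\item $O(\Delta\,|\NS|)$ if $m=5$.
\end{itemize}
\end{theorem}
\begin{proof}
In each component, replace the values that occur in $\NS$ by their ranks in $\{1,\dots,\Delta\}$, and replace $\infty$ by $\Delta+1$. Let $Q$ consist of the image of $\NS$ and the $m$ points $(\Delta+1)\ee^k$. The local upper bounds become distinct $[m]$-corners of $Q$ with gaps at most $\Delta+1$.

Put $\ell:=\lfloor\log(\Delta+1)\rfloor$. Fix a type $D$ that occurs, let $K(D)$ be the number of these corners of type $D$, and put $a_{ik}:=\log D_{ik}\in\{0,\dots,\ell\}$. By Lemma~\ref{lem:count}(a), every order with first element $j$ satisfies
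\[
\log K(D)\le\log(2^m|Q|)+\sum_{i\ne j}\Big(a_{ij}-\min_{k\prec i}a_{ik}\Big).
\]
We take expectations and apply Lemma~\ref{lem:random} to each row $(a_{ik})_{k\ne i}$. Let $b_i(t)$ be the corresponding function, and let $g_{ib}$ be the length of $\{t\in[0,\ell):b_i(t)=b\}$. With $\varphi(b):=(1-b/m)(1-1/b)$ we obtain
\[
K(D)\le2^m|Q|\prod_{i=1}^m2^{\sum_b\varphi(b)g_{ib}} .
\]
The numbers $g_{i1},\dots,g_{im}$ are non-negative integers with sum $\ell$, and they determine the $i$-th row of $D$ up to a permutation. The maximum of $\varphi$ on $[m]$ is $\varphi^*=\gamma_m/m$. Summing over all types gives
\[
|U(\NS)|\le2^m|Q|\Big((m-1)!\;2^{\varphi^*\ell}\sum_{g_1+\dots+g_m=\ell}2^{-\sum_b(\varphi^*-\varphi(b))g_b}\Big)^m .
\]
In the inner sum, eliminate the variable of one maximizer of $\varphi$ and let the others range freely over $\{0,\dots,\ell\}$. Every $b$ with $\varphi(b)<\varphi^*$ contributes a bounded geometric series, and a second maximizer contributes the factor $\ell+1$. Since $\varphi(b+1)-\varphi(b)=\frac1{b(b+1)}-\frac1m$, there are two maximizers if $m=b(b+1)$ for some $b$, and one otherwise. This proves the first two bounds.

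Now let $m=5$ and fix a corner $w$. Given an order with first element $j$, call $i\ne j$ \emph{tight} if $d_{ij}\le d_{ik}$ for all $k\prec i$. In a random order, the index in position $s+1$ is tight with probability at least $1/s$, because each of its $s$ predecessors is equally likely to come first. As $1+\frac12+\frac13+\frac14>2$, some order has three tight indices. Let $l\ne j$ be the remaining index. The vector $x$ with $x_j=q^j_j$, $x_l=w_l$ and $x_i=q^j_i+1$ for the three tight indices lies in $V_\prec(w)$. By Lemma~\ref{lem:disjoint}, the tuple $(\prec,l,q^j,w_l)$ determines $w$. There are $O(\Delta|Q|)$ such tuples.
\end{proof}

For $m=4$ the same bound follows by applying the tricriteria result to each value of the fourth objective. In general, Theorem~\ref{thm:values} should be compared with the known bound $O(|\NS|^{\lfloor m/2\rfloor})$ and the trivial bound $O(\Delta^{m-1})$. If $|\NS|=\Delta^2$, for example, both give $\Delta^4$ for five criteria and $\Delta^8$ for nine, whereas the theorem gives $\Delta^3$ and $\Delta^6$.

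\section{A selection criterion for bounded trade-offs}\label{sec:selection}

We return to arbitrary real objective values. The usual worst-case example indicates why a trade-off bound should help.

\begin{example}
Let $m=4$, and let $P$ consist of the $2n$ points $(i,n+1-i,0,0)$ and $(0,0,i,n+1-i)$, $i=1,\dots,n$. Each of the $(n-1)^2$ vectors
\[
u=(i+1,\;n+1-i,\;k+1,\;n+1-k),\qquad 1\le i,k<n,
\]
is a local upper bound. A point $y\in B(u)$ that lies in the box of no other local upper bound satisfies $y\geqq u-\one$. For $p=(i+1,n-i,0,0)$ we get $\max(p-y)\le1$ and $\max(y-p)\ge n/2$. Thus $B(u)$ is indispensable only for points with a trade-off of at least $n/2$.
\end{example}

Discarding all boxes that are individually dispensable would destroy the cover. Rounding all points to one grid does not work either, since the distances between nondominated points may differ by arbitrarily many orders of magnitude. We therefore round locally, with a separate mesh size for each criterion.

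Until Theorem~\ref{thm:main}, let $M\ge2$ be a power of two and let $\emptyset\ne P\subseteq\NS$. By \eqref{eq:margin}, all points of $\NS(M)\setminus P$ lie in the \emph{reduced search region}
\[
Y_M(P):=\{y\in\R^m\setminus P:\ \max(p-y)\ge\|p-y\|/M\ \text{ for all }p\in P\}.
\]
A \emph{scale} is a number $h=2^\ell$ with $\ell\in\ZZ$. A point $p\in P$ is \emph{$h$-active} if $h\le\|q-p\|\le8M^2h$ for some $q\in P$.

\begin{definition}[Test vectors]\label{def:test}
The set $W_M(P)$ of \emph{test vectors} consists of the following vectors.
\begin{enumerate}
\item For $p\in P$ and $j\in[m]$, the \emph{face vector} $w$ with $w_j=p_j$ and $w_i=p_i+s$ for $i\ne j$, where $s\in[0,\infty]$ is maximal such that $w$ is $P$-free.
\item All \emph{grid vectors}. These are the $P$-free vectors $w\in\R^m$ for which there are a scale $h$, an $h$-active point $p$, a set $F\subseteq[m]$, points $p^k\in P$ for $k\in F$, and mesh sizes $h_i=\tau_ih$ such that
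\begin{enumerate}
\item[(G1)] $\tau_i\in\{1,2,4,\dots,M\}$ for all $i$, and $\tau_i=M$ for $i\notin F$;
\item[(G2)] $w_i\in h_i\ZZ$ for all $i$, and $\|w-p\|\le3Mh$;
\item[(G3)] for all $k\in F$ we have $w_k\le p^k_k<w_k+h_k$, \ $p^k_i<w_i$ for $i\ne k$, and $\|w-p^k\|\le3Mh_k$.
\end{enumerate}
\end{enumerate}
\end{definition}

Face vectors are well defined, since $s=0$ is admissible and the admissible values of $s$ form a closed subset of $[0,\infty]$.

\begin{lemma}[Persistence]\label{lem:persist}
If $P\subseteq P'\subseteq\NS$ and $w\in W_M(P)$ is $P'$-free, then $w\in W_M(P')$.
\end{lemma}
\begin{proof}
For a face vector, the value $s$ is admissible for $P'$, and no larger value is admissible even for $P$. For a grid vector, the same data can be used, because $p$ remains $h$-active.
\end{proof}

\begin{lemma}[Correctness of the cover]\label{lem:cover}
For every $y\in Y_M(P)$ there is $w\in W_M(P)$ with $y<w$.
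\end{lemma}
\begin{proof}
Let $p\in P$ be nearest to $y$, and let $h$ be the scale with $Mh\le\|p-y\|<2Mh$. Then
\begin{equation}\label{eq:h}
\max(q-y)\ge h\qquad\text{for all }q\in P .
\end{equation}

Case 1: $p$ is not $h$-active. Let $P_0:=\{q\in P:\|q-p\|<h\}$. All other points of $P$ have distance more than $8M^2h$ from $p$. By \eqref{eq:h} there is an index $j$ with $p_j\ge y_j+h$. Let $p'\in P_0$ have the smallest $j$-th component. Then $p'_j>y_j$ and $\|p'-y\|<3Mh$. Put $w_j:=p'_j$ and $w_i:=p'_i+3Mh$ for $i\ne j$, so that
\[
y<w\leqq y+6Mh\one .
\]
No $q\in P_0$ lies in $B(w)$, since $q_j\ge w_j$. For $q\in P\setminus P_0$ we have $\|q-y\|>6M^2h$. Hence $\max(q-y)>6Mh$, and again $q\notin B(w)$. Thus $w$ is $P$-free, and the face vector of $p'$ and $j$ is $\geqq w$.

Case 2: $p$ is $h$-active. Let $[t]_g$ denote the smallest multiple of $g$ that is strictly larger than $t$. Start with $F:=\emptyset$, $h_i:=h$ and $w_i:=[y_i]_h$. This vector is $P$-free by \eqref{eq:h}. We perform one round for each $g=h,2h,\dots,Mh/2$. At the beginning of the round, all indices $k\notin F$ have $h_k=g$, and we treat them one after the other. Let $w'$ arise from the current $w$ by replacing $w_k$ with $[y_k]_{2g}\in\{w_k,w_k+g\}$.
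\begin{itemize}
\item If $w'$ is $P$-free, set $w:=w'$ and $h_k:=2g$.
\item Otherwise choose $p^k\in P\cap B(w')$ and add $k$ to $F$. The values $w_k$ and $h_k=g$ are never changed again.
\end{itemize}
The vector $w$ stays $P$-free and never decreases. In the second alternative $p^k\in B(w')\setminus B(w)$. Hence $w_k\le p^k_k<w_k+h_k$ and $p^k_i<w_i$ for $i\ne k$, and this remains true until the end. Moreover, $p^k<w'\leqq y+2g\one$, so $y\in Y_M(P)$ implies
\[
\|p^k-y\|\le M\max(p^k-y)<2Mh_k .
\]
After the last round (G1) holds, and $y<w\leqq y+Mh\one$. The triangle inequality gives $\|w-p\|\le3Mh$ and $\|w-p^k\|\le3Mh_k$. Thus $w$ is a grid vector.
\end{proof}

\subsection{The number of test vectors}

A single point may be active on many scales. We first show that the total over all scales is small if points in a common grid cell are counted only once. For a scale $h$ let
\[
P_h:=\{p\in P:\ h/2\le\|q-p\|\le14M^2h\ \text{ for some }q\in P\},
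\]
and let $n_h$ be the number of cubes $h(x+[0,1)^m)$, $x\in\ZZ^m$, that meet $P_h$.

\begin{lemma}\label{lem:scales}
$\sum_h n_h=O(|P|\log M)$, where the sum extends over all scales.
\end{lemma}
\begin{proof}
We may assume $|P|\ge2$. Put $S_\ell:=P$ whenever $2^\ell$ is at most the minimum distance in $P$. For larger $\ell$, let $S_\ell$ be an inclusion-maximal subset of $S_{\ell-1}$ with pairwise distances at least $2^\ell$. Every point of $S_{\ell-1}$ has distance less than $2^\ell$ from $S_\ell$. Hence every point of $P$ has distance less than $2^{\ell+1}$ from $S_\ell$. Put $c:=7+2\log M$ and $T_\ell:=S_\ell\setminus S_{\ell+c+1}$. Each point belongs to at most $c+1$ of the sets $T_\ell$.

Let $A_\ell$ be the set of all $x\in S_\ell$ that have a \emph{partner} $x'\in S_\ell\setminus\{x\}$ with $\|x-x'\|<2^{\ell+c}$. If $x\in A_\ell\cap S_{\ell+c+1}$, then its partners lie in $T_\ell$. Two points of $S_{\ell+c+1}$ have no common partner, since their distance is at least $2^{\ell+c+1}$. Therefore $|A_\ell|\le2|T_\ell|$.

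Now let $h=2^{\ell+3}$ and $p\in P_h$, with $q$ as in the definition of $P_h$. Choose $x,x'\in S_\ell$ at distance less than $h/4$ from $p$ and $q$, respectively. Then $0<\|x-x'\|<16M^2h=2^{\ell+c}$, so $x\in A_\ell$. A ball of radius $h/4$ meets at most $2^m$ of the cubes. Thus $n_h\le2^{m+1}|T_\ell|$, and $\sum_hn_h\le2^{m+1}(c+1)|P|$.
\end{proof}

\begin{lemma}\label{lem:size}
$|W_M(P)|=O\big(M^{\beta_m}(\log M)^{m^2+1}|P|\big)$.
\end{lemma}
\begin{proof}
There are at most $m|P|$ face vectors. For every grid vector fix data as in Definition~\ref{def:test}. The points $p$ and $p^k$ belong to $P_h$. For $p$ this is clear. For $p^k$, note that $\|p^k-p\|\le6M^2h$ and take $q\in P$ with $h\le\|q-p\|\le8M^2h$. Both $p$ and $q$ are within distance $14M^2h$ of $p^k$, and one of them has distance at least $h/2$ from it.

\emph{Reduction to corners.} Consider the grid vectors with given $h$, $F$ and $\tau$. Put
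\[
\rho(z):=(\lfloor z_i/h_i\rfloor)_{i\in[m]},\qquad Q:=\rho(P),\qquad L_i:=M/\tau_i .
\]
By (G2), $\rho$ is injective on these grid vectors, and $z_i<w_i$ is equivalent to $\rho(z)_i<\rho(w)_i$. By (G3), $\rho(w)$ is thus an $F$-corner of $Q$ with defining points $\rho(p^k)$. The $L_i$ are integers, and $L_i=1$ for $i\notin F$. The distance bounds in (G2) and (G3) give
\begin{equation}\label{eq:gaps}
|\rho(w)_i-\rho(p)_i|\le3L_i,\qquad D_{ik}\le d_{ik}\le3L_i\tau_k=3M\tau_k/\tau_i\le3M^2 .
\end{equation}
Hence, for each scale $h$, there are $O((\log M)^{m^2})$ possibilities for $F$, $\tau$ and the type $D$. Fix one that occurs, and let $K$ be the number of its grid vectors. By Lemma~\ref{lem:scales} it suffices to prove $K=O(n_hM^{\beta_m})$.

Each $h_i$ is a multiple of $h$, so $|\rho(P_h)|\le n_h$. For every order $\prec$ on $F$, Lemma~\ref{lem:count} therefore yields
\begin{align}
K&\le2^mn_h\prod_{i\in[m]\setminus\{j\}}D_{ij}\Big/\prod_{i\in F\setminus\{j\}}D_i^\prec,\label{eq:A}\\
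K&\le7^mn_h\prod_{i\in F}L_i/\min\{L_i,D_i^\prec\},\label{eq:B}
\end{align}
where in \eqref{eq:A} we assume that $F\neq\emptyset$ has first element $j$. In \eqref{eq:B} the factor of the first element is $1$, and all other factors are at most $M$. If $|F|\le2$, this gives $K=O(n_hM)$, which suffices because $\beta_m\ge1$. From now on let $|F|\ge3$.

\emph{The exponent $m-3$.} Take three indices of $F$ with the smallest values $\tau_i$. Call one of them $l$, and name the other two $j$ and $k$ such that $D_{lj}\le D_{lk}$. Use \eqref{eq:A} with an order that begins with $j,k,l$. Then $D_k^\prec=D_{kj}$ and $D_l^\prec=D_{lj}$, so the factors of $k$ and $l$ cancel. Each of the other $m-3$ indices $i$ has $\tau_i\ge\tau_j$, and hence $D_{ij}\le3M$ by \eqref{eq:gaps}. Thus $K=O(n_hM^{m-3})$.

\emph{The exponent $m^2/(1+\sqrt m)^2$.} Put $\ell_i:=\log L_i$ and truncate the logarithmic gaps by setting $a_{ik}:=\min\{\ell_i,\log D_{ik}\}$. For $i\in F$ let $a_{ii}:=\ell_i$ and $a_i^\prec:=\log\min\{L_i,D_i^\prec\}$. By \eqref{eq:gaps} we have $\log D_{ij}\le a_{ij}+\log(3\tau_j)$ for $i\ne j$. Also $a_{ij}=0$ for $i\notin F$. So \eqref{eq:A} and \eqref{eq:B} imply
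\begin{align*}
\log(K/n_h)&\le O(1)+m\log\tau_j+\sum_{i\in F}(a_{ij}-a_i^\prec),\\
\log(K/n_h)&\le O(1)+\sum_{i\in F}(\ell_i-a_i^\prec).
\end{align*}
Let $\theta:=(1+\sqrt m)^{-2}$, so that $\theta|F|<1$. We take expectations over a random order and add the two inequalities with weights $\theta|F|$ and $1-\theta|F|$. Lemma~\ref{lem:random}, applied to each row $i\in F$ with its function $b_i(t)$, gives
\[
\log(K/n_h)\le O(1)+\theta m\sum_{i\in F}\log\tau_i+\sum_{i\in F}\int_0^{\ell_i}\big(1-\theta b_i(t)\big)\Big(1-\frac1{b_i(t)}\Big)dt .
\]
For every $b>0$,
\[
(1-\theta b)(1-1/b)=1+\theta-\theta b-1/b\le(1-\sqrt\theta)^2=\theta m .
\]
Since $\ell_i+\log\tau_i=\log M$, we obtain $\log(K/n_h)\le O(1)+\theta m^2\log M$.
\end{proof}

\subsection{An algorithm based on test vectors}

Algorithm~\ref{alg} runs the standard box method, but selects a local upper bound only if it lies above a test vector that has not been settled. The set $E$ holds the vectors whose subproblems were infeasible.

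\begin{algorithm}[ht]
\caption{Box method for trade-offs at most $M$}\label{alg}
\begin{algorithmic}[1]
\State Solve $\SP(\infty,\dots,\infty)$ and let $z$ be the result
\State $P:=\{z\}$; $E:=\emptyset$
\While{there is $w\in W_M(P)$ such that no $u\in E$ satisfies $w\leqq u$}
\State Extend $w$ to $u\in U(P)$ and solve $\SP(u)$
\If{$\SP(u)$ is infeasible}
\State $E:=E\cup\{u\}$
\Else
\State Add the resulting point to $P$
\EndIf
\EndWhile
\State \Return $P$
\end{algorithmic}
\end{algorithm}

The selection requires no access to the problem. There are $O(|P|^2\log M)$ pairs $(p,h)$ such that $p$ is $h$-active, and each gives $O(M^m)$ candidates for grid vectors. Hence $W_M(P)$ can be listed with a number of arithmetic and rounding operations that is polynomial in $|P|$ and $M$.

\subsection{A linear bound on the number of subproblems for $m\ge4$}

\begin{theorem}\label{thm:main}
Let $Z\subset\R^m$ be finite and non-empty, and let $M\ge2$. Algorithm~\ref{alg}, with $M$ rounded up to a power of two, returns a set $P$ with $\NS(M)\subseteq P\subseteq\NS$. At every moment, the number of subproblems solved so far is
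\[
O\big(M^{\beta_m}(\log M)^{m^2+1}\,|P|\big),
\]
where $P$ is the set of points found so far. In particular, it is $O(M^{m-2\sqrt m+3}|P|)$.
\end{theorem}
\begin{proof}
We may assume that $M$ is a power of two. Every feasible subproblem yields a new nondominated point, because $u$ is $P$-free. So there are $|P|$ feasible subproblems.

If $\SP(u)$ is infeasible, the selected test vector $w\leqq u$ is $Z$-free. By Lemma~\ref{lem:persist} it remains a test vector for the rest of the run. It is never selected again, since $u\in E$. Thus at most $|W_M(P)|$ subproblems have been infeasible at any moment. Lemma~\ref{lem:size} gives the bound, and termination follows from $P\subseteq\NS$. The simplified bound follows from the strict inequality for $\beta_m$ in \eqref{eq:exponents}.

Suppose that at termination there is a point $y\in\NS(M)\setminus P$. Then $y\in Y_M(P)$. Lemma~\ref{lem:cover} and the stopping rule give $y<w\leqq u$ for some $w\in W_M(P)$ and $u\in E$. This contradicts the infeasibility of $\SP(u)$.
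\end{proof}

If all nondominated points have trade-offs at most $M$, the theorem yields the entire nondominated set. The bound $M$ need not be known in advance.

\begin{corollary}\label{cor:anytime}
The standard box method has a selection rule with the following property. For every $M\ge2$ simultaneously, all points of $\NS(M)$ are found within the first $O(M^{\beta_m}(\log M)^{m^2+1}|\NS|)$ subproblems.
\end{corollary}
\begin{proof}
Run the loop of Algorithm~\ref{alg} for $M=2,4,8,\dots$, keep $P$ and $E$, and stop as soon as $U(P)\subseteq E$. Every iteration treats a new local upper bound of the current set $P$. Summing the bounds from the proof of Theorem~\ref{thm:main} over the phases gives the stated estimate.

It remains to check that the run stops. For large $M$ we have $P=\NS$. Every member of $E$ is $Z$-free and was a local upper bound of a subset of $\NS$, so $E\subseteq U(\NS)$. Let $u\in U(\NS)$. Each other $u'\in U(\NS)$ is smaller than $u$ in some component, so there is a point $y\in B(u)$ that lies in no other box $B(u')$. As $u$ is $\NS$-free, $\max(p-y)>0$ for all $p\in\NS$. Hence $y\in Y_M(\NS)$ for large $M$. At the end of such a phase, $y$ lies in the box of a member of $E$ by Lemma~\ref{lem:cover}, and this member must be $u$.
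\end{proof}

\section{Using augmented objectives}\label{sec:augmented}

Algorithm~\ref{alg} may return points with very large trade-offs, and $\NS$ may be much larger than $\NS(M)$. The usual augmentation term prevents this. Let
\[
Tz:=z+\frac{1}{2mM}\Big(\sum_{i=1}^mz_i\Big)\one .
\]
The map $T$ is invertible. A subproblem for the outcome set $T(Z)$ still has a linear objective and at most $m$ linear constraints on $z$.

\begin{theorem}\label{thm:augmented}
For every $M\ge2$, a set $P$ with $\NS(M)\subseteq P\subseteq\NS(3mM)$ can be generated with $O\big(M^{\beta_m}(\log M)^{m^2+1}\,|\NS(3mM)|\big)$ subproblems.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to $T(Z)$ with the bound $3M$, and let $P$ be the preimage of the output. It suffices to prove the two inclusions.

Let $y\in\NS(M)$, $z\in Z$ and $v:=z-y$. Since $\|Tv-v\|\le\|v\|/(2M)$, inequality~\eqref{eq:margin} gives
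\[
\max Tv\ge\|v\|/(2M)\ge\|Tv\|/(3M).
\]
So $Ty$ has trade-offs at most $3M$ in $T(Z)$, and $y\in P$.

Conversely, let $y\in P$, $z\in Z\setminus\{y\}$, $v:=z-y$ and $a:=\max v$. As $Ty$ is nondominated in $T(Z)$, we have $\max Tv>0$, which implies $a>0$. If $\|v\|>a$, then some component of $v$ equals $-\|v\|$, and
\[
0<\max Tv\le a+\frac{(m-1)a-\|v\|}{2mM}.
\]
In either case $\|v\|\le3mMa$. Hence $y\in\NS(3mM)$.
\end{proof}

\section{Lower bounds for arbitrary convex scalarizations}\label{sec:lower}

We now show that the powers of $M$ and $\Delta$ are not caused by the use of boxes. A \emph{convex subproblem} has the form $\min\{g(z):z\in Z\cap H\}$, where $H\subseteq\R^m$ is convex and $g:H\to\R$ is quasiconvex. This covers $\SP(u)$, weighted sums, $\varepsilon$-constraint problems, augmented weighted Tchebycheff problems, and each stage of their lexicographic variants.

A \emph{convex method} is a possibly randomized algorithm that learns about $Z$ only through such subproblems. For each of them a solver reports infeasibility or returns one optimal point. The method \emph{solves} a class of instances if it returns $\NS$ with probability at least $2/3$ for every instance of the class, however the solver breaks ties.

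\begin{lemma}\label{lem:hide}
Let $Z,C\subset\R^m$ be finite. Suppose that $z\leqq y$ holds for no $z\in Z$ and $y\in C$, and that the segment between any two distinct points of $C$ meets $Z$. A convex method that solves the instances $Z$ and $Z\cup\{y\}$, $y\in C$, needs at least $|C|/3$ subproblems in expectation on $Z$.
\end{lemma}
\begin{proof}
Fix a solver for $Z$. To a subproblem assign the set $H':=H$ if it is infeasible, and $H':=\{z\in H:g(z)<g(z^*)\}$ if the solver returns $z^*$. The set $H'$ is convex and disjoint from $Z$, so it contains at most one point of $C$. If $y\notin H'$, the answer is also valid for $Z\cup\{y\}$, and we let the solver for that instance give the same answer.

Run the method on $Z$ and on $Z\cup\{y\}$ with the same random choices. The runs agree unless $y\in H'$ for some subproblem of the run on $Z$. The point $y$ is returned with probability at most $1/3$ on $Z$. It is nondominated in $Z\cup\{y\}$, and is returned there with probability at least $2/3$. So the runs differ with probability at least $1/3$. Summing over $y\in C$ gives the claim.
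\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every integer $\Delta\ge7$ there is an instance $Z\subseteq\{1,\dots,\Delta\}^m$ on which every convex method that solves all instances in this cube needs $\Omega(\Delta^{\lfloor\gamma_m\rfloor}|\NS|)$ subproblems in expectation.
\item[(b)] For every $M\ge7$ there are instances with $\NS=\NS(M)$ and arbitrarily large $|\NS|$ on which every convex method that solves all instances with $\NS=\NS(M)$ needs $\Omega(M^{\lfloor\gamma_m\rfloor}|\NS|)$ subproblems in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $b$ attain the maximum in the definition of $\gamma_m$, and put $c:=\lceil m/b\rceil$. Then $m+1-b-c=\lfloor\gamma_m\rfloor$. Partition $[m]$ into $c$ non-empty \emph{blocks} of size at most $b$. For an integer $n\ge1$ let $G:=\{-2n,\dots,2n+2\}^m$ and
\begin{align*}
Z^0&:=\Big\{z\in G:\ \sum_{i\in I}\lfloor z_i/2\rfloor\ge1\text{ for some block }I\Big\},\\
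C^0&:=\Big\{2v+\one:\ v\in\{-n,\dots,n\}^m,\ \sum_{i\in I}v_i=0\text{ for every block }I\Big\}.
\end{align*}
The set $Z^0$ is upward closed in $G$, and $C^0\subseteq G\setminus Z^0$. So no point of $Z^0$ is $\leqq$ a point of $C^0$.

Let $y=2v+\one$ and $y'=2v'+\one$ be distinct points of $C^0$, and let $r$ be $v'-v$ divided by the greatest common divisor of its components. The integral point $y+r$ lies on the segment from $y$ to $y'$, and hence in $G$. The components of $r$ sum to zero on every block, and some block $I$ contains an odd component of $r$. For this block,
\[
\sum_{i\in I}\lfloor(y_i+r_i)/2\rfloor=\sum_{i\in I}\big(v_i+\lceil r_i/2\rceil\big)>0 .
\]
Thus $y+r\in Z^0$, and Lemma~\ref{lem:hide} applies to $Z^0$ and $C^0$.

A nondominated point of $Z^0$ equals $-2n$ outside some block $I$, and its components in $I$ are even and sum to $2$. Otherwise a component could be lowered within $Z^0$. Hence $|Z^0_N|\le c(2n+2)^{b-1}$. To obtain points of $C^0$, we may choose all but one component of $v$ in each block freely from $\{0,\dots,\lfloor n/m\rfloor\}$. Hence $|C^0|\ge(n/m)^{m-c}$, and
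\begin{equation}\label{eq:ratio}
|C^0|=\Omega\big(n^{\lfloor\gamma_m\rfloor}|Z^0_N|\big).
\end{equation}
Taking $n=\lfloor(\Delta-3)/4\rfloor$ and translating $G$ into $\{1,\dots,\Delta\}^m$ proves (a).

For (b) take $n=\lfloor(M-3)/4\rfloor$. The diameter of $G$ is $R:=4n+2\le M$. Put $t:=2R(\ee^1-\ee^2)$ and, for any positive integer $S$,
\[
Z^1:=\bigcup_{s=1}^S(Z^0+st),\qquad C:=\bigcup_{s=1}^S(C^0+st).
\]
If $z\in G+st$ and $z'\in G+s't$ with $\sigma:=|s-s'|\ge1$, then
\[
\max(z'-z)\ge(2\sigma-1)R\ge(2\sigma+1)R/3\ge\|z'-z\|/3 .
\]
So there is no dominance between different copies, and \eqref{eq:margin} holds between them. Within a copy, a nondominated point $y$ and another point $z$ satisfy $\max(z-y)\ge1\ge\|z-y\|/M$ by integrality. Consequently $|Z^1_N|=S|Z^0_N|$, and all nondominated points of $Z^1$ and of $Z^1\cup\{y\}$, $y\in C$, have trade-offs at most $M$.

It remains to block the segments between different copies. Let $y,y'\in C$ lie in different copies, named such that $y'_i-y_i=\|y'-y\|$ for some $i$. The point $y+(y'-y)/\|y'-y\|$ lies on their segment. It is $\geqq y-\one+2\ee^i$, which is a point of $Z^1$. Let $Z$ be $Z^1$ together with all these blocking points. Adding a point that is $\geqq$ an existing one does not change the nondominated set, and it preserves \eqref{eq:geoffrion}. So $Z$ and all sets $Z\cup\{y\}$ belong to the class in (b). Since $|C|=S|C^0|$, Lemma~\ref{lem:hide} and \eqref{eq:ratio} complete the proof.
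\end{proof}

Since $\lfloor\gamma_m\rfloor\ge1$ for $m\ge4$, no convex method has an unconditional linear bound beyond three criteria. If $m=b^2$ or $m=b(b+1)$, then $\gamma_m$ is an integer. Theorem~\ref{thm:values} is therefore optimal up to a constant factor for all squares and for $m=5$, and up to logarithmic factors for $m=b(b+1)$. Theorem~\ref{thm:main} is optimal up to logarithmic factors for $m=4$. By \eqref{eq:exponents}, its exponent exceeds the optimal one by less than $3$ for every $m$.

\section{Conclusion}

For any fixed number of criteria, the nondominated points with trade-offs at most $M$ can be generated with a number of scalarizations that is linear in the size of the output. The optimal number per point is $M^{m-2\sqrt m+O(1)}$, and it is achieved by the standard box method with a suitable selection rule. The proof rests on individual subsets, taken with respect to a random order of the criteria.

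The exact exponent of $M$ remains open for $m\ge5$. For the exponent of $\Delta$, a gap smaller than $1$ remains for those $m\ge7$ that are neither squares nor products of two consecutive integers. We have not optimized the logarithmic factors or the constants, and we have not tested the selection rule numerically. A practical version would need an incremental update of the test vectors, for which the neighborhood relation of \citet{DKLV} is a natural starting point.

\end{document}
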